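\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{\textbf{The optimal rearrangement-invariant maximal inequality for the Ornstein-Uhlenbeck process with adapted volatility}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inequalities of Graversen and Peskir and of Jia and Zhao compare the squared maximum of the Ornstein-Uhlenbeck process up to a stopping time $\tau$ with $\alpha^{-1}\log(1+\alpha\tau)$. We determine how far they extend to the scalar equation $dX=-\alpha X\,dt+\sigma\,dW$ with adapted $\sigma$. The upper inequality survives, with the logarithm replaced by the Lorentz norm $\int_0^\infty g(t)(1+\alpha t)^{-1}dt$, where $g$ is the decreasing rearrangement of $\sigma^21_{[0,\tau]}$. The corresponding lower inequality fails. A feedback construction shows that, up to a constant factor, this norm is the smallest monotone functional of $g$ that can be used. For $|\sigma|\le1$ we find the worst-case second moment of the maximum up to a logarithmic error. We also obtain a sharp integral test for $X_t\to0$, which is strictly more restrictive than the one for deterministic $\sigma$.

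\medskip\noindent
\textbf{Keywords}: stochastic convolution, decreasing rearrangement, moderate function, good $\lambda$ inequality

\medskip\noindent
\textbf{AMS Subject Classifications}: 60H10, 60H05, 60G44, 60E15
\end{abstract}

\section{Introduction}
A particle in a harmonic potential, subject to noise of varying intensity, obeys the equation
\begin{equation}\label{system}
dX_t=-\alpha X_t\,dt+\sigma_t\,dW_t,\qquad X_0=0,
\end{equation}
where $\alpha>0$ and $W$ is a standard one-dimensional Brownian motion. Suppose that we know for how long the intensity exceeds each level, but not when it does so. How large can $X_t^*=\sup_{s\le t}|X_s|$ be?

Without damping, the Burkholder-Davis-Gundy (BDG) inequality \cite{RY} answers this question in terms of $\int_0^t\sigma_s^2ds$. With damping and $\sigma\equiv1$, Jia and Zhao \cite{JZ} proved that for any moderate function $f$ and any stopping time $\tau$,
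\begin{equation}\label{JZ}
c_{\alpha,f}\,\E f\big(\log^{1/2}(1+\alpha\tau)\big)\le\E f(X^*_\tau)\le C_{\alpha,f}\,\E f\big(\log^{1/2}(1+\alpha\tau)\big).
\end{equation}
The case $f(x)=x$ is due to Graversen and Peskir \cite{GP}, and other time-homogeneous diffusions are treated by Chen et al.\ \cite{CCCJ}. One can read \eqref{JZ} as the answer for $\sigma=1_{[0,\tau]}$, a noise that is switched off once and for all.

For general adapted $\sigma$, the closest result known to us is that of Cox and van Winden \cite[Theorem 4.1]{CvW}, which holds in $2$-smooth Banach spaces. Its scalar case reads
\begin{equation}\label{CvW}
\|X_T^*\|_p\le18\,\alpha^{-1/2}\sqrt{p+\log(1+\alpha T)}\,\Big\|\sup_{t\le T}|\sigma_t|\Big\|_p,\qquad p\ge1.
\end{equation}
Related bounds for the modulus of continuity of It\^o processes are given in \cite{FN}. The dependence of \eqref{CvW} on $\alpha$, $p$ and $T$ is optimal, but the bound sees only the largest value of $|\sigma|$. Finer results are known for deterministic $\sigma$, when $X$ is Gaussian. For example, if $\sigma^2$ is deterministic and decreasing, then $X_t\to0$ almost surely if and only if $\sigma_t^2\log t\to0$; see Chan and Williams \cite{CW}, and Appleby, Cheng and Rodkina \cite{ACR} for a classification without monotonicity.

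In this paper we show that for adapted $\sigma$ the answer is governed by
\[
\int_0^\infty\frac{(\sigma^2)^\downarrow(t)}{1+\alpha t}\,dt,
\]
where $\downarrow$ denotes the decreasing rearrangement in time. We prove a moderate maximal inequality in terms of this quantity. It contains the upper bound in \eqref{JZ}, the upper BDG inequality for Brownian integrals and, up to the numerical constant, \eqref{CvW}. We then construct examples which attain it for every prescribed bound on $(\sigma^2)^\downarrow$. The examples show that the Gaussian theory gives the wrong prediction: a noise with $(\sigma^2)^\downarrow(t)\log t\to0$ can make $X$ unbounded.

Our optimality statements concern bounds that ignore the order in which the values of $\sigma$ occur. Bounds that use this order, such as those obtained from \cite[Theorem 3.1]{CvW}, can be smaller for particular $\sigma$.

The passage from tail bounds to moments uses Burkholder's good $\lambda$ method \cite{B}, as in \cite{JZ,CvW}. The new ingredients are a scale function that is rebuilt as the distribution of $\sigma^2$ is revealed (Lemma \ref{tail}) and a feedback rule that saves the strongest noise for the times when $|X|$ is already large (Lemma \ref{feedback}).

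\section{Results}
Let $W$ be a Brownian motion on a filtered probability space $(\Omega,\{\mathscr F_t\},\Prob)$ satisfying the usual conditions. A \emph{volatility} is a progressively measurable real process $\sigma$ with $\int_0^t\sigma_s^2ds<\infty$ almost surely for every $t$. We write $X$ for the solution of \eqref{system} and $M_t=\int_0^t\sigma_sdW_s$. A function $f:\R_+\to\R_+$ is \emph{moderate} if it is continuous and nondecreasing, $f(0)=0$, and $f(2x)\le\gamma f(x)$ for some $\gamma$ and all $x$.

For a measurable function $g\ge0$ on $(0,\infty)$, let $\mu_g(v)=|\{t:g(t)>v\}|$, where $|\cdot|$ is Lebesgue measure, and let $g^\downarrow(t)=\inf\{v\ge0:\mu_g(v)\le t\}$. Put
\begin{equation}\label{Lambda}
\Lambda(g)=\int_0^\infty\frac{g^\downarrow(t)}{1+\alpha t}\,dt=\frac1\alpha\int_0^\infty\log\big(1+\alpha\mu_g(v)\big)\,dv.
\end{equation}
The two integrals agree by Fubini's theorem. For $0\le t\le\infty$, set
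\[
L_t=\Lambda(\sigma^21_{[0,t]}),\qquad G_t=\int_0^{1/\alpha}(\sigma^21_{[0,t]})^\downarrow(s)\,ds.
\]
Clearly $G_t\le2L_t$. The second formula in \eqref{Lambda} shows that $L$ is adapted and that $0\le L_t-L_s\le\int_s^t\sigma_r^2dr$ for $s\le t$. In particular, $L$ is continuous.

\begin{definition}
A \emph{profile} is a nonincreasing right-continuous function $g:(0,\infty)\to\R_+$. We denote by $\V(g)$ the set of volatilities such that almost surely $(\sigma^2)^\downarrow\le g$, or equivalently $\mu_{\sigma^2}\le\mu_g$.
\end{definition}

Our first result is the maximal inequality.

\begin{theorem}\label{upper}
For any moderate function $f$, there is a constant $C_f$, depending only on $f$, such that for any volatility $\sigma$ and any stopping time $\tau$,
\[
\E f(X_\tau^*)\le C_f\,\E f(L_\tau^{1/2}).
\]
Moreover, there is an absolute constant $C$ such that for any $p\ge1$,
\[
\|X_\tau^*\|_p\le C\,\big\|(L_\tau+pG_\tau)^{1/2}\big\|_p.
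\]
\end{theorem}

If $\sigma\equiv1$, then $L_\tau=\alpha^{-1}\log(1+\alpha\tau)$ and we recover the upper bound in \eqref{JZ}. Since $L_\tau\le[M]_\tau$, letting $\alpha\to0$ gives the upper BDG inequality. Finally, $\alpha(L_T+pG_T)\le(\log(1+\alpha T)+p)\sup_{t\le T}\sigma_t^2$, which gives \eqref{CvW} with another constant.

The next theorem shows that the inequality cannot be improved at any profile.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. For any profile $g$ with $\Lambda(g)<\infty$, there exists $\sigma\in\V(g)$, adapted to the augmented filtration of $W$ and vanishing after a deterministic time, such that
\[
\Prob\big((X_\infty^*)^2\ge c\Lambda(g)\big)\ge\tfrac12.
\]
Consequently, for any moderate function $f$, there are $c_f,C_f>0$ depending only on $f$ such that
\[
c_f\,f\big(\Lambda(g)^{1/2}\big)\le\sup_{\sigma\in\V(g)}\E f(X_\infty^*)\le C_f\,f\big(\Lambda(g)^{1/2}\big).
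\]
\end{theorem}

For bounded profiles we can also identify the leading constant, uniformly in the profile.

\begin{theorem}\label{sharp}
There is an absolute constant $C$ such that for any profile $g\le1$ with $a=\alpha\Lambda(g)<\infty$,
\[
\Big|\sup_{\sigma\in\V(g)}\alpha\,\E(X_\infty^*)^2-a\Big|\le3\log(1+a)+C.
\]
\end{theorem}

We do not claim that the coefficient $3$ is optimal. Before deriving some corollaries, we record two elementary facts.

First, $\sqrt\alpha X_{t/\alpha}$ solves \eqref{system} with damping $1$, volatility $\sigma_{t/\alpha}$ and Brownian motion $\sqrt\alpha W_{t/\alpha}$. This change multiplies each of $(X^*)^2$, $L$, $G$ and $\Lambda$ by $\alpha$. If desired, dividing the new volatility by $\sqrt\alpha$ removes this factor. \emph{In all proofs we therefore take $\alpha=1$.}

Second, let $\omega_\tau(\delta)=\sup\{|M_t-M_s|:s,t\le\tau,\ |t-s|\le\delta\}$. We have
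\begin{equation}\label{repr}
X_t=\int_0^\infty\alpha e^{-\alpha u}\big(M_t-M_{(t-u)^+}\big)du,\qquad M_t-M_s=X_t-X_s+\alpha\int_s^tX_r\,dr.
\end{equation}
Since $|M_t-M_{(t-u)^+}|\le(1+\alpha u)\,\omega_t(1/\alpha)$, it follows that
\begin{equation}\label{modulus}
\tfrac12X_\tau^*\le\omega_\tau(1/\alpha)\le3X_\tau^*.
\end{equation}

\begin{corollary}\label{optimal}
Let $p>0$, and let $\Psi$ be a measurable map from profiles to $[0,\infty]$ such that $\Psi(g)\le\Psi(g')$ whenever $g\le g'$. Suppose that
\[
\E(X_T^*)^p\le\E\Big[\Psi\big((\sigma^21_{[0,T]})^\downarrow\big)^{p/2}\Big]
\]
for all volatilities $\sigma$ and all $T>0$. Then $\Psi(g)\ge2^{-2/p}c\,\Lambda(g)$ for every profile $g$.
\end{corollary}

\begin{proof}
If $\Lambda(g)<\infty$, the volatility of Theorem \ref{lower} gives $\frac12(c\Lambda(g))^{p/2}\le\Psi(g)^{p/2}$. In general, apply this to $(g\wedge n)1_{(0,n)}$ and let $n\to\infty$.
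\end{proof}

The same norm decides the long-time behaviour.

\begin{corollary}\label{test}
(a) For any volatility, $X_t\to0$ almost surely on the event $\{L_\infty<\infty\}$.

(b) If $g$ is a bounded profile with $\Lambda(g)=\infty$, then there exists $\sigma\in\V(g)$ such that $\limsup_{t\to\infty}|X_t|=\infty$ almost surely.
\end{corollary}

\begin{proof}
(a) By switching $\sigma$ off when $L$ first exceeds a large constant, we may assume that $L_\infty$ is bounded. Let $X^{(n)}$ and $L^{(n)}$ correspond to $\sigma1_{[n,\infty)}$. For each $v>0$ we have $\mu_{\sigma^2}(v)<\infty$, so $|\{t\ge n:\sigma_t^2>v\}|\to0$. By \eqref{Lambda} and dominated convergence, $\E L^{(n)}_\infty\to0$. Since $X_t=e^{n-t}X_n+X_t^{(n)}$ for $t\ge n$, Theorem \ref{upper} gives
\[
\E\limsup_{t\to\infty}X_t^2\le\E\sup_t(X^{(n)}_t)^2\le C\,\E L_\infty^{(n)}\to0.
\]

(b) We have $\int_0^\infty g(s+t)(1+t)^{-1}dt=\infty$ for every $s$. Hence we can choose $0=t_0<t_1<\cdots$ such that the profiles $g_k(t)=g(t_{k-1}+t)1_{\{t<t_k-t_{k-1}\}}$ satisfy $c\Lambda(g_k)\ge k^2$. Take the volatilities given by Theorem \ref{lower} for $g_1,g_2,\dots$, and run them on consecutive deterministic intervals $[s_{k-1},s_k)$. Each is driven by the increments of $W$ on its own interval. The intervals are chosen long enough to contain the supports, and of length at least $1$. Since $\sum_k\mu_{g_k}\le\mu_g$, the resulting volatility belongs to $\V(g)$. The events
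\[
\Big\{\sup_{s_{k-1}\le t\le s_k}|X_t-e^{s_{k-1}-t}X_{s_{k-1}}|\ge k\Big\}
\]
are independent and have probability at least $1/2$. Almost surely infinitely many of them occur, and on the $k$th one $|X|$ reaches $k/2$ during $[s_{k-1},s_k]$.
\end{proof}

The following examples show that deterministic volatilities do not suffice in Theorem \ref{lower}. The assertions about deterministic $\sigma$ are standard Gaussian estimates (compare \cite{ACR}), and we include their proof for completeness.

\begin{corollary}
Let $\alpha=1$, $g_1(t)=1/\log(e+t)$ and $g_2(t)=g_1(t)/\log\log(e^e+t)$.

(a) The moments $\E(X_\infty^*)^2$ are uniformly bounded over deterministic $\sigma\in\V(g_1)$, whereas
\[
\sup_{\sigma\in\V(g_1)}\E(X_T^*)^2=(1+o(1))\log\log T\qquad\text{as }T\to\infty.
\]

(b) For every deterministic $\sigma\in\V(g_2)$, $X_t\to0$ almost surely. For some $\sigma\in\V(g_2)$, $X$ is almost surely unbounded.
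\end{corollary}

\begin{proof}
Let $\sigma\in\V(g_i)$ be deterministic. Put $\theta_n=\int_{n-1}^n\sigma_t^2dt$ and $D_n=\sup_{n-1\le t\le n}|M_t-M_{n-1}|$, so that $\Prob(D_n\ge x)\le2e^{-x^2/(2\theta_n)}$. The sum of any $k$ of the $\theta_n$ is at most $\int_0^kg_i$. Hence the nonzero $\theta_n$ can be listed in nonincreasing order, and the $k$th one is at most $k^{-1}\int_0^kg_i$.

For $i=1$ this is at most $C/\log(1+k)$. Thus $\Prob(\sup_nD_n\ge x)\le2\sum_{k\ge1}(1+k)^{-x^2/(2C)}$, which bounds $\E\sup_nD_n^2$. By \eqref{modulus}, $X_\infty^*\le6\sup_nD_n$. For $i=2$ the $k$th term is $o(1/\log k)$. Then $D_n\to0$ almost surely by the Borel-Cantelli lemma, and $X_t\to0$ by \eqref{repr} and dominated convergence.

The second assertion of (a) follows from Theorem \ref{sharp}, since $\Lambda(g_11_{(0,T)})=\log\log T+O(1)$. Here we use that the volatility giving the lower bound for this profile vanishes after time $T$; see Lemma \ref{feedback}. The second assertion of (b) follows from Corollary \ref{test}, since $\Lambda(g_2)=\infty$.
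\end{proof}

Our results also give a version of the BDG inequality for the modulus of continuity.

\begin{corollary}
For any moderate function $f$, there is a constant $C_f$ such that for any volatility $\sigma$, any stopping time $\tau$ and any $\delta>0$,
\[
\E f(\omega_\tau(\delta))\le C_f\,\E f\bigg(\Big(\int_0^\infty\frac{\delta}{\delta+t}\,(\sigma^21_{[0,\tau]})^\downarrow(t)\,dt\Big)^{1/2}\bigg).
\]
The integral is optimal up to a constant factor, in the sense of Corollary \ref{optimal}.
\end{corollary}

\begin{proof}
Apply \eqref{modulus}, Theorem \ref{upper} and Corollary \ref{optimal} with $\alpha=1/\delta$.
\end{proof}

\begin{remark}
Unlike \eqref{JZ}, Theorem \ref{upper} cannot be reversed for an individual volatility. Let $\sigma=1$ until $|X|$ reaches $1$, let $\sigma=0$ until $|X|$ has decayed to $1/2$, and repeat. Then $X_\infty^*\le1$. Apart from the first one, the periods with $\sigma=1$ have independent and identically distributed positive lengths, so $L_\infty=\infty$. Thus $\E f(L_t^{1/2})\to\infty$ for every unbounded moderate $f$, while $\E f(X_t^*)\le f(1)$.
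\end{remark}

\section{Proof of Theorem \ref{upper}}
Recall that $\alpha=1$. We shall apply It\^o's formula to convex $C^1$ functions whose derivative is locally absolutely continuous. By the It\^o-Tanaka and occupation times formulas \cite[Chapter VI, Section 1]{RY}, it holds in its usual form with any Borel version of the second derivative.

The main step is a tail bound for bounded volatilities.

\begin{lemma}\label{tail}
If $|\sigma|\le1$, then for any $a,y\ge0$,
\[
\Prob\big((X_\infty^*)^2\ge y,\ L_\infty\le a\big)\le300\,(1+y)(1+a)^2e^{a-y}.
\]
\end{lemma}

\begin{proof}
The right side is continuous in $y$ and exceeds $1$ when $y\le a+4$. It therefore suffices to bound $\Prob((X_\infty^*)^2>y,\ L_\infty\le a)$ for $y\ge a+4$. Put
\[
x=\sqrt y,\qquad q=\frac{a+2}{a+3},\qquad A_t^j=|\{s\le t:\sigma_s^2>q^j\}|\quad(j\ge0).
\]
Then $0=A_t^0\le A_t^1\le\dots\le t$. Splitting the last integral in \eqref{Lambda} at the points $q^j$ gives
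\begin{equation}\label{levels}
(1-q)\sum_{j\ge1}q^j\log(1+A_t^j)\le L_t.
\end{equation}

\emph{Step 1: a family of scale functions.} Let $k=(k_j)_{j\ge0}$ be a bounded nondecreasing sequence of integers with $k_0=0$. There are countably many such sequences. For $j\ge0$, define
\[
m_j=\log(1+k_j)+2j\log(1/q),\qquad\beta_j=\sum_{i>j}(q^{i-1}-q^i)m_i,\qquad z_j=\beta_j-q^jm_j.
\]
Then $z_j-z_{j+1}=q^j(m_{j+1}-m_j)>0$ and $z_j\to0$. The affine functions $l_j(z)=q^{-j}(z-\beta_j)$ satisfy $l_j(z_j)=-m_j$ and $l_j(z_{j+1})=-m_{j+1}$. In particular, $l_j(z)\le l_{j+1}(z)$ if and only if $z\ge z_{j+1}$. Hence $\psi=\inf_jl_j$ satisfies
\begin{equation}\label{psi}
\psi=l_0\ \text{ on }[z_1,\infty),\qquad\psi=l_j\le-m_j\ \text{ on }[z_{j+1},z_j]\quad(j\ge1).
\end{equation}
It is continuous and increasing on $(0,\infty)$, and $\psi(0)=\psi(0+)=-\infty$. Define
\[
U_k(u)=\int_0^{|u|}e^{\psi(r^2)}dr.
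\]
This is a convex $C^1$ function with locally absolutely continuous derivative, and $|U_k'(u)|\le e^{u^2}$. We take $U_k''(u)=2|u|\psi'(u^2)e^{\psi(u^2)}$, where $\psi'$ is the right derivative, and $U_k''(0)=0$.

We need two properties of these functions. First, each $\beta_j$ is nondecreasing in $k$, so
\begin{equation}\label{monotone}
U_{k'}\le U_k\qquad\text{if }k_j'\ge k_j\text{ for all }j.
\end{equation}
Second, for $|u|\le x$ and $0\le v\le1$,
\begin{equation}\label{drift}
\frac v2U_k''(u)-uU_k'(u)\le x\sum_{j\ge1}\frac{q^j}{1+k_j}1_{\{v>q^j\}}.
\end{equation}
Indeed, the left side vanishes at $u=0$ and otherwise equals $|u|e^{\psi(u^2)}(v\psi'(u^2)-1)$. If $u^2\ge z_1$, then $\psi'(u^2)=1$ and this is nonpositive. If $z_{j+1}\le u^2<z_j$ with $j\ge1$, then $\psi'(u^2)=q^{-j}$. In that case the expression is nonpositive for $v\le q^j$, and for $v>q^j$ it is at most $xe^{-m_j}q^{-j}=xq^j/(1+k_j)$ by \eqref{psi}.

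\emph{Step 2: updating the scale function.} Fix an integer $N\ge1$ and let
\[
\rho=N\wedge\inf\{t:|X_t|\ge x\}\wedge\inf\{t:L_t>a\},\qquad\rho_n=\rho\wedge n.
\]
By continuity, $L_\rho\le a$. Put $k(t)=(\lfloor A_t^j\rfloor)_{j\ge0}$ and $V_n=U_{k(\rho_n)}(X_{\rho_n})$. Then $V_0=0$, and by \eqref{monotone},
\[
V_{n+1}-V_n\le U_{k(\rho_n)}(X_{\rho_{n+1}})-U_{k(\rho_n)}(X_{\rho_n}).
\]
The sequence $k(\rho_n)$ is $\mathscr F_{\rho_n}$-measurable and takes countably many values, so It\^o's formula applies to the right side. The stochastic integral has a bounded integrand and hence mean zero. For $\rho_n\le t\le\rho_{n+1}$ we have $A_t^j\le k_j(\rho_n)+2$, and so $1+A_t^j\le3(1+k_j(\rho_n))$. Thus \eqref{drift} yields
\[
\E(V_{n+1}-V_n)\le3x\sum_{j\ge1}q^j\,\E\int_{\rho_n}^{\rho_{n+1}}\frac{dA_t^j}{1+A_t^j}.
\]
Summing over $n<N$ and using \eqref{levels}, we obtain
\begin{equation}\label{mean}
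\E V_N\le3x\sum_{j\ge1}q^j\,\E\log(1+A_\rho^j)\le3xa(a+3).
\end{equation}

\emph{Step 3: the value at the exit point.} For $k=k(\rho)$, it follows from \eqref{levels} and $\log(1/q)\le(1-q)/q$ that
\[
\beta_0\le\frac aq+\frac{2\log(1/q)}{1-q}\le\frac{a+2}q=a+3.
\]
Since $z_1<z_0=\beta_0$, we have $\psi(z)=z-\beta_0\ge z-a-3$ for $z\ge a+3$. Hence on the event $\{|X_\rho|=x\}$,
\[
V_N\ge\int_{\sqrt{a+3}}^xe^{r^2-a-3}dr\ge\frac{e^{y-a-3}-1}{2x}\ge\frac{e^{y-a-3}}{4x}.
\]
Together with \eqref{mean}, this gives $\Prob(|X_\rho|=x)\le12e^3a(a+3)\,ye^{a-y}$. On the event $\{X_\infty^*>x,\ L_\infty\le a\}$ we have $|X_\rho|=x$ for all large $N$. The lemma now follows from Fatou's lemma and the inequality $a(a+3)\le\frac98(1+a)^2$.
\end{proof}

We next remove the boundedness assumption.

\begin{lemma}\label{general}
There is an absolute constant $K\ge1$ such that for any volatility and any $a,b,x>0$,
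\[
\Prob\big(X_\infty^*\ge x,\ L_\infty\le a,\ G_\infty\le b\big)\le K\exp\Big(\frac{2a}b-\frac{x^2}{32b}\Big).
\]
\end{lemma}

\begin{proof}
Dividing $\sigma$ by $\sqrt b$, we may assume that $b=1$. Write $X=X'+X''$, corresponding to the volatilities $\sigma'=\sigma1_{\{|\sigma|>1\}}$ and $\sigma''=\sigma1_{\{|\sigma|\le1\}}$, and let $M'=\int\sigma'dW$.

On the event $\{G_\infty\le1\}$ we have $\mu_{\sigma^2}(1)\le1$, and therefore
\[
[M']_\infty=\int_0^{\mu_{\sigma^2}(1)}(\sigma^2)^\downarrow(t)\,dt\le1.
\]
By \eqref{repr}, $\sup_t|X_t'|\le2\sup_t|M_t'|$. The exponential inequality for continuous local martingales then gives
\[
\Prob\Big(\sup_t|X_t'|\ge x/2,\ G_\infty\le1\Big)\le2e^{-x^2/32}.
\]
Since $|\sigma''|\le|\sigma|\wedge1$, Lemma \ref{tail} with $y=x^2/4$ gives
\[
\Prob\Big(\sup_t|X_t''|\ge x/2,\ L_\infty\le a\Big)\le K'e^{2a-x^2/8}
\]
for an absolute constant $K'$. Adding the two bounds completes the proof.
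\end{proof}

\begin{lemma}\label{good}
Let $p\ge1$ and $R=(L_\infty+pG_\infty)^{1/2}$. Then for any $\delta,\lambda>0$,
\[
\Prob(X_\infty^*\ge2\lambda,\ R\le\delta\lambda)\le K\exp\Big(2p-\frac p{32\delta^2}\Big)\,\Prob(X_\infty^*\ge\lambda).
\]
\end{lemma}

\begin{proof}
Let $S=\inf\{t:|X_t|\ge\lambda\}$. We may assume that $\Prob(S<\infty)>0$. Under $\Prob(\,\cdot\mid S<\infty)$, the process $\tilde X_t=X_{S+t}-e^{-t}X_S$ solves \eqref{system} with volatility $\sigma_{S+t}$ and Brownian motion $W_{S+t}-W_S$. Its functionals satisfy $\tilde L_\infty\le L_\infty$ and $\tilde G_\infty\le G_\infty$. The event on the left side thus implies that
\[
S<\infty,\qquad\tilde X_\infty^*\ge\lambda,\qquad\tilde L_\infty\le\delta^2\lambda^2,\qquad\tilde G_\infty\le\delta^2\lambda^2/p.
\]
It remains to apply Lemma \ref{general} to $\tilde X$ and to note that $\Prob(S<\infty)\le\Prob(X_\infty^*\ge\lambda)$.
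\end{proof}

We also use the following form of Burkholder's lemma \cite{B}; see \cite[Chapter IV, Lemma 4.9]{RY}.

\begin{lemma}\label{burkholder}
Let $Y$ and $Z$ be nonnegative random variables with $\Prob(Y\ge2\lambda,Z<\delta\lambda)\le\phi(\delta)\Prob(Y\ge\lambda)$ for all $\delta,\lambda>0$, where $\phi(0+)=0$. Then $\E f(Y)\le C\,\E f(Z)$ for each moderate $f$, where $C$ depends only on $f$ and $\phi$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\tau_n=\tau\wedge n\wedge\inf\{t:|X_t|\ge n\}$. If $\sigma$ is replaced by $\sigma1_{[0,\tau_n]}$, then $|X|$ is nonincreasing after $\tau_n$, so $X_\infty^*$, $L_\infty$ and $G_\infty$ become $X_{\tau_n}^*$, $L_{\tau_n}$ and $G_{\tau_n}$. By monotone convergence, we may therefore assume that $\tau=\infty$, that $X_\infty^*$ is bounded and that $L_\infty<\infty$.

For $p=1$ we have $R\le(3L_\infty)^{1/2}$, so the first assertion follows from Lemmas \ref{good} and \ref{burkholder}. For the second, fix an absolute constant $\delta$ with $K\exp(2-1/(32\delta^2))\le1/4$. Then Lemma \ref{good} gives
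\[
\Prob(X_\infty^*\ge2\lambda)\le4^{-p}\,\Prob(X_\infty^*\ge\lambda)+\Prob(R>\delta\lambda).
\]
Integrating against $p\lambda^{p-1}d\lambda$, we obtain $(2^{-p}-4^{-p})\E(X_\infty^*)^p\le\delta^{-p}\E R^p$. Since $2^{-p}-4^{-p}\ge4^{-p}$, the assertion holds with $C=4/\delta$.
\end{proof}

\section{Proof of Theorems \ref{lower} and \ref{sharp}}
Both lower bounds rest on one construction. We divide the range of $X^2$ into bands and use stronger noise in higher bands. The widths of the bands are chosen so that the process is likely to cross all of them before the time allowed at any noise level runs out.

\begin{lemma}\label{feedback}
Let $g\le1$ be a profile with $a=\Lambda(g)\in[20,\infty)$. Then there exists $\sigma\in\V(g)$ such that
\[
\Prob\big((X_\infty^*)^2\ge a-3\log a-4\big)\ge1-\frac1a.
\]
This volatility is adapted to the augmented filtration of $W$ and vanishes after a finite deterministic time, which is at most $|\{g>0\}|$.
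\end{lemma}

\begin{proof}
\emph{Step 1: the bands.} Let $q=1-1/a$ and $d_j=|\{g\ge q^j\}|$ for $j\ge1$. We have $\mu_g(v)\le d_j$ for $v\ge q^j$, and $\mu_g(v)\ge d_j$ for $v<q^j$. Hence \eqref{Lambda} gives
\[
a-1=qa\le\sum_{j\ge1}(q^j-q^{j+1})\log(1+d_j)\le a.
\]
In particular, each $d_j$ is finite. Put $m_0=0$ and
\[
m_j=\max\big\{m_{j-1},\ \log(q^{2j}a^{-3}d_j)\big\},\qquad j\ge1,
\]
where $\log0=-\infty$. Since $(d_j)$ is nondecreasing and $m_j\ge0$,
\[
\log(1+d_j)-\log2-3\log a-2j\log(1/q)\le m_j\le\log(1+d_j).
\]
Moreover, $\sum_{j\ge1}(q^j-q^{j+1})\,j\log(1/q)=q\log(1/q)/(1-q)\le1$. It follows that
\[
a-3\log a-4<\sum_{j\ge1}(q^j-q^{j+1})m_j=\sum_{j\ge1}q^j(m_j-m_{j-1})\le a.
\]
We can thus choose a finite $J$ such that
\[
y=\sum_{j=1}^Jq^j(m_j-m_{j-1})\quad\text{satisfies}\quad0<a-3\log a-4\le y\le a.
\]
Let $z_j=\sum_{i=j+1}^Jq^i(m_i-m_{i-1})$, so that $y=z_0\ge z_1\ge\dots\ge z_J=0$. Define $w(z)=q^j$ for $z_j\le z<z_{j-1}$, and $w(z)=1$ for $z\ge y$. Some of these bands may be empty. With $\psi(z)=\int_0^zdr/w(r)$, we have
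\begin{equation}\label{height}
\psi(y)-\psi(z_j)=m_j,\qquad0\le j\le J.
\end{equation}

\emph{Step 2: the volatility.} Let $\xi$ solve
\[
d\xi_t=-\xi_t\,dt+\sqrt{w(\xi_t^2)}\,dW_t,\qquad\xi_0=0,
\]
up to the time $S=\inf\{t:\xi_t^2=y\}$. A one-dimensional equation has a unique strong solution if its drift is bounded and measurable and its diffusion coefficient is bounded, bounded away from zero and of bounded variation; see \cite{N} and \cite[Chapter IX]{RY}. This applies here once the drift is truncated outside $[-\sqrt y,\sqrt y]$.

For $0\le j\le J$, let $O_j(t)=|\{s<t\wedge S:\xi_s^2\ge z_j\}|$. Thus $O_0=0$ and $O_J(t)=t\wedge S$. Define
\[
\zeta=S\wedge\inf\{t:O_j(t)>d_j\text{ for some }1\le j\le J\},\qquad\sigma_t=\sqrt{w(\xi_t^2)}\,1_{\{t<\zeta\}}.
\]
Then $\zeta\le d_J\le|\{g>0\}|$, and $X=\xi$ on $[0,\zeta]$. The process $\sigma^2$ takes values in $\{0,q,\dots,q^J\}$, and by the continuity of $O_j$,
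\[
|\{\sigma^2\ge q^j\}|=O_j(\zeta)\le d_j=|\{g\ge q^j\}|,\qquad1\le j\le J.
\]
Hence $\mu_{\sigma^2}\le\mu_g$, that is, $\sigma\in\V(g)$.

\emph{Step 3: the occupation times.} We use the classical formula for mean occupation times, a variable-coefficient version of the exit time computation in \cite{GP,JZ}. For $1\le j\le J$, let
\[
F_j(u)=\int_0^{|u|}dr\int_0^r\frac2{w(s^2)}\,e^{\psi(r^2)-\psi(s^2)}\,1_{\{s^2\ge z_j\}}\,ds.
\]
This is a convex $C^1$ function with locally absolutely continuous derivative, and a version of $F_j''$ satisfies
\[
\tfrac12w(u^2)F_j''(u)-uF_j'(u)=1_{\{u^2\ge z_j\}}.
\]
By It\^o's formula, $\E O_j(t)=\E F_j(\xi_{t\wedge S})\le F_j(\sqrt y)$. If $z_j\le s^2\le r^2\le y$, then $w(s^2)\ge q^j$, and $\psi(r^2)-\psi(s^2)\le m_j$ by \eqref{height}. Therefore
\[
\E O_j(\infty)\le yq^{-j}e^{m_j}.
\]

If $m_j>m_{j-1}$, then $e^{m_j}=q^{2j}a^{-3}d_j$. Since $y\le a$, Markov's inequality gives
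\[
\Prob(O_j(\infty)>d_j)\le q^ja^{-2}.
\]
These probabilities sum to at most $1/a$. If instead $m_j=m_{j-1}$, then $z_j=z_{j-1}$ and $O_j=O_{j-1}$. In this case the inequality $O_j(\infty)\le d_j$ is trivial for $j=1$, and for $j>1$ it follows from $O_{j-1}(\infty)\le d_{j-1}$.

Consequently, with probability at least $1-1/a$, we have $O_j(\infty)\le d_j$ for all $1\le j\le J$. On this event $S=O_J(\infty)$ is finite, $\zeta=S$ and $X_S^2=y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $b=\int_0^1g(t)dt$, which is at most $2\Lambda(g)$. We may assume that $b>0$.

Suppose first that $\Lambda(g)\le41b$, and take $\sigma=\sqrt g\,1_{(0,1)}$. Then $X_1$ is a centered Gaussian variable with variance at least $e^{-2}b$. With probability at least $1/2$ it exceeds half its standard deviation in absolute value, and then $X_1^2\ge\Lambda(g)/(164e^2)$.

Suppose next that $\Lambda(g)>41b$, and let $\tilde g=(g/b)\wedge1$. Since $g\le b$ on $[1,\infty)$, we have $a=\Lambda(\tilde g)\ge\Lambda(g)/b-1\ge40$, and so $a-3\log a-4\ge a/2$. Let $\tilde\sigma$ be the volatility given by Lemma \ref{feedback} for $\tilde g$. Then $\sigma=\sqrt b\,\tilde\sigma$ belongs to $\V(g)$, and with probability at least $1-1/a$,
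\[
(X_\infty^*)^2\ge\frac{ba}2\ge\frac{\Lambda(g)-b}2\ge\frac{\Lambda(g)}4.
\]

This proves the first assertion with $c=1/(164e^2)$. The lower bound in the second assertion follows because $f$ is moderate. The upper bound follows from Theorem \ref{upper}, since $L_\infty\le\Lambda(g)$ for $\sigma\in\V(g)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $\sigma\in\V(g)$. Then $L_\infty\le a$, and after a change on a $dt\otimes\Prob$-null set, $|\sigma|\le1$. Put $y_0=a+3\log(1+a)$, so that $y_0\le4a$. By Lemma \ref{tail},
\[
\E(X_\infty^*)^2\le y_0+300(1+a)^2\int_{y_0}^\infty(1+y)e^{a-y}dy=y_0+\frac{300(2+y_0)}{1+a}\le y_0+1200.
\]
Conversely, if $a\ge20$, the volatility of Lemma \ref{feedback} satisfies
\[
\E(X_\infty^*)^2\ge\Big(1-\frac1a\Big)(a-3\log a-4)\ge a-3\log a-5.
\]
For $a<20$ the lower bound is trivial. The theorem therefore holds with $C=1200$.
\end{proof}

\end{document}
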